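# Sharp convergence rates for the randomized extended Kaczmarz and Gauss-Seidel algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known mean-square error bounds for the randomized extended Kaczmarz and Gauss-Seidel algorithms have convergence factor $1-1/\kappa^2$, where $\kappa$ is the scaled condition number. For the same algorithms, on systems of any rank and with any right-hand side, we prove the factor $1-2/(\kappa^2+\nu)$, where $\operatorname{rank}(A)\le\nu\le\kappa^2$. We also determine the polynomial loss caused by running the row and column iterations together. Reweighted versions have factor $1-4/(\kappa+\sqrt{\operatorname{rank}(A)})^2$ for every matrix. Lower bounds show that these results are essentially optimal.

**Key words.** randomized extended Kaczmarz algorithm, randomized extended Gauss-Seidel algorithm, least squares, leverage scores, lower bounds

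**AMS subject classifications.** 65F10, 65F20

## 1. Introduction

Many randomized solvers for the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$
are built from the row step of the randomized Kaczmarz (RK) algorithm [17] and the column step of the randomized Gauss-Seidel (RGS) algorithm [13]. The extended algorithms REK [18] and REGS [15] take one step of each kind per iteration. They converge to $x_\star=A^\dagger b$ even when (1.1) is both inconsistent and rank-deficient.

Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $A$, and put
$$\kappa=\|A\|_F/\sigma_r,\qquad \rho=1-1/\kappa^2,\qquad b_\perp=(I-AA^\dagger)b .$$
Our benchmark is Du's bound [5, 6] for the variant REK-S, whose auxiliary sequence is $z^k$:
$$\mathbb E\|x^k-x_\star\|^2\le\rho^k\Big(\|x^0-x_\star\|^2+\frac{k}{\kappa^2}\,\frac{\|z^0-b_\perp\|^2}{\sigma_r^2}\Big). \tag{1.2}$$
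The preprint [5] has $1-\rho^k$ in place of $k/\kappa^2$, which is a slip (see Remark 2.7). An analogous bound holds for the variant REGS-E. Both are equalities when $\sigma_1=\sigma_r$. Later analyses with relaxation, such as [7], give no factor below $\rho$ for single rows and columns. Table 1 compares these results with ours.

**Table 1.** *Mean-square convergence factors. The number $\nu=\nu(A)\in[r,\kappa^2]$ is defined in (1.4). The new lower bounds hold for the matrices of section 4.*

| algorithms | reference | upper bound | lower bound |
|---|---|---|---|
| REK, REGS | [18], [15] | $\rho^{1/2}$ | |
| REK-S, REGS-E | [5, 6] | $1-1/\kappa^2$ | equal if $\sigma_1=\sigma_r$ |
| REK-S, REGS-E | Theorems 2.5, 3.1 | $1-2/(\kappa^2+\nu)$ | $1-2/(\kappa^2+\nu-1)$ |
| reweighted | Corollary 2.8 | $1-4/(\kappa+\sqrt r)^2$ | $1-4/(\kappa+\sqrt{r-1})^2$ |

*Main contributions.* For REK-S, with no assumption beyond those of (1.2), we prove
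$$\mathbb E\|x^k-x_\star\|^2\le 3\mathrm e\Big(1-\frac{2}{\kappa^2+\nu}\Big)^k\Big(\|x^0-x_\star\|^2+\pi_k\frac{\|z^0-b_\perp\|^2}{\sigma_r^2}\Big), \tag{1.3}$$
where $\pi_k=(1+k/\kappa^2)\min\{1+k/\kappa^2,\ \kappa^2/\nu\}$.

- The convergence factor never exceeds $\rho$. It is strictly smaller unless a row or column of $A$ is a singular vector for $\sigma_r$. When $\nu\ll\kappa^2$, the decay exponent nearly doubles.
- The term $\pi_k$ is the cost of coupling the two iterations. It grows quadratically at first and then linearly, and it is optimal up to an absolute constant (Theorem 4.1).
- For each individual matrix and $\kappa^2\le k\ll\kappa^4/\nu$, the normalized worst-case error is $(1+o(1))(1+k/\kappa^2)^2\rho^{2k}$ (Theorem 2.9).
- Reweighting, at the same cost per iteration, gives a factor below $\rho$ for every matrix with $\sigma_1\ne\sigma_r$ (Corollary 2.8).

All of these results carry over to REGS-E. Because of the constant $3\mathrm e$, (1.2) can be smaller than (1.3) for small $k$ or when $\nu=\kappa^2$, and one may take the minimum.

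For plain RK and RGS, it is known that $\rho$ can be pessimistic. Exact second-moment formulas appear in [1, 2, 3], and the squared mean error decays like $\rho^{2k}$ [12]. Asymptotic rates and over-relaxation are studied in [9], and a related estimate for least-mean-squares is in [4]. We use our estimate for plain RK (Theorem 2.3) only as a tool.

Such an estimate does not by itself give (1.3). The recursion behind (1.2) contracts by $\rho$ however fast $z^k$ converges, and summing the perturbations by the triangle inequality loses a factor of order $\kappa^2$. The main step here is to compute the correlation between the two sequences (Lemma 2.4).

We borrow the parameter $\nu$, and the combination of the Euclidean and $(A^TA)^\dagger$ norms, from analyses of momentum methods [11, 14]. Those are different algorithms and can be faster than the ones studied here. Sampling with compensating step sizes follows [16].

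*Organization of the paper.* Section 2 treats RK and REK, and section 3 transfers the results to REGS. Section 4 contains the lower bounds and an example. Section 5 concludes.

*Notation and preliminaries.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|u\|_B^2=u^TBu$, $\preceq$ for the semidefinite order, and $\mathrm e$ for Euler's number. The columns of $A$ are $a_j$ and its rows are $\tilde a_i^T$. We assume that none is zero, since zero rows and columns can be deleted. We also assume $r\ge2$, since REK-S terminates in one iteration when $r=1$. All random choices are independent.

The leverage scores are $\tilde\ell_i=\tilde a_i^T(A^TA)^\dagger\tilde a_i$ and $\ell_j=a_j^T(AA^T)^\dagger a_j$. They lie in $(0,1]$, and each family sums to $r$. Let $\nu(A)$ be the least $\nu$ such that
$$\sum_i\tilde\ell_i\frac{\tilde a_i\tilde a_i^T}{\|\tilde a_i\|^2}\preceq\nu\frac{A^TA}{\|A\|_F^2},\qquad \sum_j\ell_j\frac{a_ja_j^T}{\|a_j\|^2}\preceq\nu\frac{AA^T}{\|A\|_F^2}. \tag{1.4}$$

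**Lemma 1.1.** *We have*
$$r\le\nu(A)\le\|A\|_F^2\max_{i,j}\Big\{\frac{\tilde\ell_i}{\|\tilde a_i\|^2},\frac{\ell_j}{\|a_j\|^2}\Big\}\le\kappa^2 .$$
*The last inequality is strict unless a row or column is a singular vector for $\sigma_r$.*

*Proof.* Taking traces in (1.4) gives the first inequality, and termwise comparison gives the second. Each ratio is a Rayleigh quotient of $(A^TA)^\dagger$ or $(AA^T)^\dagger$, whose largest eigenvalue is $\sigma_r^{-2}$. ∎

**Lemma 1.2.** *Let $0<\gamma<1$ and $\lambda=1-\gamma$. Suppose that nonnegative sequences satisfy*
$$\gamma F_k\le U_k\le F_k,\qquad F_k\le F_{k-1}+f_k,\qquad U_k\le U_{k-1}-\gamma F_{k-1}+g_k .$$
*Then*
$$F_k\le \mathrm e\lambda^kF_0+\sum_{l=1}^k\lambda^{k-l}(f_l+\mathrm e g_l).$$

*Proof.* For every integer $q\ge0$,
$$2-(q+1)\gamma\le \mathrm e\lambda^q. \tag{1.5}$$
This is clear for $q=0$. For $q\ge1$, apply Bernoulli's inequality to $((1+1/q)\lambda)^q$, which is at most $\mathrm e\lambda^q$.

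Fix $k$, and put $c_l=1-(k-l+1)\gamma$ and $L_l=U_l+c_lF_l$. Then $F_k\le L_k$ and $c_l\le\lambda^{k-l}$. By (1.5), $1+c_l\le \mathrm e\lambda^{k-l}$. If $l\geq1$ and $c_l\ge0$, it follows that
$$L_l\le L_{l-1}+c_lf_l+g_l\le L_{l-1}+\lambda^{k-l}(f_l+\mathrm eg_l). \tag{1.6}$$

Let $l_0$ be the largest index in $\{0,\dots,k\}$ with $c_{l_0}<0$. Then $L_{l_0}\le(1+c_{l_0})U_{l_0}$. If there is no such index, put $l_0=0$ and use $L_0\le(1+c_0)F_0$. Since $U_l\le\lambda U_{l-1}+g_l$, in both cases
$$L_{l_0}\le \mathrm e\lambda^kF_0+\mathrm e\sum_{l=1}^{l_0}\lambda^{k-l}g_l .$$
Now add (1.6) for $l_0<l\le k$. ∎

## 2. Weighted randomized Kaczmarz and its extension

Fix positive row weights $\tilde d_i$ and column weights $d_j$ with $\sum_i\tilde d_i=\sum_jd_j=D$. The *standard weights* are $\tilde d_i=\|\tilde a_i\|^2$ and $d_j=\|a_j\|^2$. With these, Algorithm 1 is the method of Strohmer and Vershynin [17].

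> **Algorithm 1.** RK-W
>
> Choose $x^0\in\operatorname{range}(A^T)$. For $k=1,2,\dots$:
> 1. Draw $i$ with probability $\tilde d_i/D$.
> 2. Set $x^k=x^{k-1}-\tilde d_i^{-1}(\tilde a_i^Tx^{k-1}-b_i)\,\tilde a_i$.

If $i$ and $j$ are the indices drawn at iteration $k$, put
$$G_k=\frac{\tilde a_i\tilde a_i^T}{\tilde d_i},\quad H=\mathbb EG_k=\frac{A^TA}{D},\qquad G_k'=\frac{a_ja_j^T}{d_j},\quad H'=\mathbb EG'_k=\frac{AA^T}{D}.$$
Here $j$ has probability $d_j/D$. Unprimed matrices act on $\operatorname{range}(A^T)$ and primed ones on $\operatorname{range}(A)$. On these spaces, $H$ and $H'$ have smallest eigenvalue $\mu=\sigma_r^2/D$ and largest eigenvalue $h_1=\sigma_1^2/D$. We write $G$ for an independent copy of $G_k$.

Call $\nu\in(0,1/\mu]$ *admissible* if
$$\mathbb E[GWG]\preceq2\nu H,\qquad\text{where } W=H^{-1}+\nu I, \tag{2.1}$$
and the same holds for the primed matrices. For standard weights, $\mathbb EG^2=H$ and (2.1) reduces to (1.4), so $\nu(A)$ is admissible. Given an admissible $\nu$, put
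$$\theta=\mu\nu\le1,\qquad \gamma=\frac{2}{\mu^{-1}+\nu}=\frac{2\mu}{1+\theta},\qquad\lambda=1-\gamma .$$
Note that $\mu\le\gamma\le2\mu$ and $\gamma\nu\le1$. The next three statements also hold, with the same proofs, for the primed matrices.

**Lemma 2.1.** *We have $\gamma\le\frac12$, $\ \theta\ge\mu$, $\ 2-h_1\ge2\gamma$, and*
$$\gamma\theta/2\le\lambda-(1-\mu)^2\le\gamma\theta .$$

*Proof.* Since $G$ has rank one, Jensen's inequality and (2.1) give
$$(\operatorname{tr}HW)^2\le\mathbb E(\operatorname{tr}GW)^2=\mathbb E\operatorname{tr}(GWGW)\le2\nu\operatorname{tr}(HW).$$
Hence $r/\nu+\operatorname{tr}H\le2$. As $r\ge2$, this implies $\mu+1/\nu\le\min\{1,\,2-h_1\}$. The first three claims follow, because $2\gamma\le\mu+1/\nu$ and $\nu\ge1$. Finally, $\lambda-(1-\mu)^2=\gamma\theta-\mu^2$ and $\gamma\theta=2\mu^2/(\mu+1/\nu)\ge2\mu^2$. ∎

**Lemma 2.2.** *For fixed $u,y\in\operatorname{range}(A^T)$, the vector $u^+=u-G(u-y)$ satisfies*
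$$\mathbb E\|u^+\|^2\le\|u\|^2-2u^THy+2\|y\|_H^2, \tag{2.2}$$
$$\mathbb E\|u^+\|_W^2\le\|u\|_W^2-2\|u\|^2+2u^T(I-\nu H)y+2\nu\|y\|_H^2 . \tag{2.3}$$
*Moreover, $\gamma\|u\|^2\le\frac\gamma2\|u\|_W^2\le\|u\|^2$.*

*Proof.* For $B=I$ and $B=W$,
$$\mathbb E\|u^+\|_B^2=\|u\|_B^2-2u^TBH(u-y)+(u-y)^T\mathbb E[GBG](u-y).$$
Insert (2.1), its consequence $\mathbb EG^2\preceq2H$, and $WH=I+\nu H$. For the last claim, (2.3) with $y=0$ gives $W\succeq2I$, while $W\preceq(\mu^{-1}+\nu)I$. ∎

**Theorem 2.3.** *Let $w^k=(I-G_k)w^{k-1}$, which is the error recursion of RK-W on a consistent system. Let $w^0\in\operatorname{range}(A^T)$ be independent of the $G_k$. Put $F_k=\mathbb E\|w^k\|^2$ and $U_k=\frac\gamma2\mathbb E\|w^k\|_W^2$. Then*
$$F_k\le \mathrm e\lambda^k\min\Big\{F_0,\ \Big(2+\frac1{\gamma(k+1)}\Big)U_0\Big\},\qquad \sum_{l=0}^k\lambda^{-l}F_l\le\Big(k+\frac1\gamma\Big)U_0 .$$

*Proof.* By Lemma 2.2 with $y=0$, the sequence $F_l$ is nonincreasing, $\gamma F_l\le U_l-U_{l+1}$, and $U_l\le\lambda^lU_0$. Lemma 1.2 gives $F_k\le\mathrm e\lambda^kF_0$.

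Next let $q=\min\{k+1,\lfloor1/\gamma\rfloor\}$. Telescoping and (1.5) give
$$q\gamma F_k\le U_{k-q+1}\le\mathrm e\lambda^kU_0.$$
Since $\gamma\lfloor1/\gamma\rfloor\ge\frac12$, the second bound follows.

Finally, summation by parts gives
$$\gamma\sum_{l=0}^k\lambda^{-l}F_l\le U_0+\gamma\sum_{l=1}^k\lambda^{-l}U_l\le(1+k\gamma)U_0. \qquad∎$$

To handle inconsistent systems, Zouzias and Freris [18] added a column iteration that converges to $b_\perp$. Algorithm 2 is a weighted form of their method. With standard weights it is exactly Du's REK-S.

> **Algorithm 2.** REK-W
>
> Choose $x^0\in\operatorname{range}(A^T)$ and $z^0\in b+\operatorname{range}(A)$. For $k=1,2,\dots$:
> 1. Draw $j$ with probability $d_j/D$.
> 2. Set $z^k=z^{k-1}-d_j^{-1}(a_j^Tz^{k-1})\,a_j$.
> 3. Draw $i$ with probability $\tilde d_i/D$.
> 4. Set $x^k=x^{k-1}-\tilde d_i^{-1}(\tilde a_i^Tx^{k-1}-b_i+z_i^k)\,\tilde a_i$.

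Put $u^k=x^k-x_\star$, $\ s^k=z^k-b_\perp\in\operatorname{range}(A)$, and $y^k=-A^\dagger s^k=-A^\dagger z^k$. Since $b=Ax_\star+b_\perp$ and $s^k=-Ay^k$,
$$s^k=(I-G'_k)s^{k-1},\qquad u^k=u^{k-1}-G_k(u^{k-1}-y^k). \tag{2.4}$$
The identity $A^\dagger H'=HA^\dagger$ gives
$$\mathbb E[y^k\mid y^1,\dots,y^l]=(I-H)^{k-l}y^l\qquad(l\le k). \tag{2.5}$$
Define
$$M_k=\min\{1+k\mu,\,1/\theta\},\qquad\pi_k=(1+k\mu)M_k,\qquad\chi=\max\Big\{1,\frac{h_1}{2-h_1}\Big\}.$$
For standard weights $h_1\le1$, so $\chi=1$. The next lemma bounds the error that the column iteration passes to the row iteration.

**Lemma 2.4.** *Let $(y^k)$ be any square-integrable sequence in $\operatorname{range}(A^T)$ that is independent of $(G_k)$ and satisfies (2.5). Let $v^0=0$ and $v^k=v^{k-1}-G_k(v^{k-1}-y^k)$. With $R_l=\mathbb E\|y^l\|_H^2$,*
$$\mathbb E\|v^k\|^2\le2\mathrm e\chi M_k\sum_{l=1}^k\lambda^{k-l}R_l .$$

*Proof.* Given the whole sequence $(y^l)$, the mean of $v^{k-1}$ is $\sum_{l=1}^{k-1}(I-H)^{k-1-l}Hy^l$. By (2.5), every symmetric $B$ that commutes with $H$ therefore satisfies
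$$\mathbb E[(v^{k-1})^TBy^k]=\sum_{l=1}^{k-1}\mathbb E\big[(y^l)^THB(I-H)^{2(k-l)-1}y^l\big]. \tag{2.6}$$

Put $\alpha_0=0$, $\beta_0=1$, and, for $p\ge1$,
$$\alpha_p=(1-\theta)(1-\mu)^{2p-1},\qquad\beta_p=h_1\max\{h_1-1,0\}^{2p-1}.$$
Let $h\in[\mu,h_1]$ and $p\ge1$. Treating $h\le1$ and $h>1$ separately, we find
$$-h(1-h)^{2p-1}\le\beta_p,\qquad(1-\nu h)(1-h)^{2p-1}\le\alpha_p+\nu\beta_p .$$

Apply Lemma 2.2 conditionally on $(v^{k-1},y^k)$. Bound the cross terms by (2.6), with $B=-H$ and $B=I-\nu H$. This shows that $F_k=\mathbb E\|v^k\|^2$ and $U_k=\frac\gamma2\mathbb E\|v^k\|_W^2$ satisfy the hypotheses of Lemma 1.2 with
$$f_k=2\sum_{l=1}^k\beta_{k-l}R_l,\qquad g_k=\gamma\sum_{l=1}^k(\alpha_{k-l}+\nu\beta_{k-l})R_l .$$
Since $F_0=0$ and $\gamma\nu\le1$, we obtain
$$F_k\le\Big[(2+\mathrm e)\sum_{p\ge0}\lambda^{-p}\beta_p+\mathrm e\gamma\sum_{p=1}^k\lambda^{-p}\alpha_p\Big]\sum_{l=1}^k\lambda^{k-l}R_l . \tag{2.7}$$

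The first sum in the bracket equals $1$ if $h_1\le1$. If $h_1>1$, Lemma 2.1 gives
$$\lambda-(h_1-1)^2=h_1(2-h_1)-\gamma\ge h_1(2-h_1)/2,$$
and so
$$\sum_{p\ge0}\lambda^{-p}\beta_p=1+\frac{h_1(h_1-1)}{\lambda-(h_1-1)^2}\le\frac{h_1}{2-h_1}=\chi .$$

For the second sum, Lemma 2.1 gives $\alpha_p\le(1-\mu)^{2p}\le\lambda^p$. Bounding it either termwise or by the full geometric series, we get
$$\gamma\sum_{p=1}^k\lambda^{-p}\alpha_p\le\min\Big\{k\gamma,\ \frac{\gamma(1-\theta)}{\lambda-(1-\mu)^2}\Big\}\le2\min\Big\{k\mu,\ \frac1\theta-1\Big\}=2(M_k-1).$$
The bracket in (2.7) is thus at most $(2+\mathrm e)\chi+2\mathrm e(M_k-1)\le2\mathrm e\chi M_k$. ∎

We can now prove the main result.

**Theorem 2.5.** *Let $b\in\mathbb R^m$ be arbitrary and let $\nu$ be admissible. In exact arithmetic, the iterates of REK-W satisfy, for every $k\ge0$,*
$$\mathbb E\|x^k-x_\star\|^2\le3\mathrm e\,\lambda^k\big(\|x^0-x_\star\|^2+\chi\pi_k\Delta\big), \tag{2.8}$$
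*where*
$$\Delta=\frac1{1+\theta}\Big(\|A^\dagger z^0\|^2+\theta\frac{\|z^0-b_\perp\|^2}{\sigma_r^2}\Big)\le\frac{\|z^0-b_\perp\|^2}{\sigma_r^2}.$$
*In particular, REK-S satisfies (1.3) with $\nu=\nu(A)$.*

*Proof.* By (2.4), $u^k=w^k+v^k$, where $w^k$ is as in Theorem 2.3 with $w^0=u^0$, and $v^k$ is as in Lemma 2.4. Theorem 2.3 gives $\mathbb E\|w^k\|^2\le\mathrm e\lambda^k\|u^0\|^2$.

Next, $R_l=\mathbb E\|s^l\|^2/D$ and
$$\|s^0\|_{W'}^2=D\|y^0\|^2+\nu\|s^0\|^2=D(1+\theta)\Delta.$$
Applying Theorem 2.3 to $s^l$ yields
$$\sum_{l=1}^k\lambda^{-l}R_l\le\tfrac12(1+k\gamma)(1+\theta)\Delta\le(1+k\mu)\Delta .$$
Lemma 2.4 now gives $\mathbb E\|v^k\|^2\le2\mathrm e\chi\pi_k\lambda^k\Delta$. The inequality $\|w+v\|^2\le3\|w\|^2+\frac32\|v\|^2$ proves (2.8). The bound on $\Delta$ follows from $\|y^0\|\le\|s^0\|/\sigma_r$. ∎

**Remark 2.6.** Suppose that $\sigma_r$ is simple. Then (1.3) improves on the factor $\rho$ whenever any improvement is possible for REK-S on $A$.

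To see this, let $\nu(A)=\kappa^2$, and suppose first that the row inequality in (1.4) is tight at a nonzero $v\in\operatorname{range}(A^T)$. Then each row is either orthogonal to $v$ or parallel to the unit right singular vector $v_r$. Hence $A^TAv$, and therefore $v$, is parallel to $v_r$. Starting from $u^0=v_r$ and $s^0=0$, the error stays unchanged until a row parallel to $v_r$ is drawn. Thus $\mathbb E\|u^k\|^2=\rho^k$.

If the column inequality is tight, the same argument gives a start with $\mathbb E\|s^k\|^2=\rho^k$. Since $G_k$ is an orthogonal projection, $\mathbb E\|u^k\|^2\ge\mathbb E\|G_ky^k\|^2=\rho^k/\|A\|_F^2$.

**Remark 2.7.** The recursion established in [5] is
$$\mathbb E\|u^k\|^2\le\rho\,\mathbb E\|u^{k-1}\|^2+\rho^k\|s^0\|^2/\|A\|_F^2,$$
with equality when $\sigma_1=\sigma_r$. It unrolls to (1.2), the form given in [6]. The bound printed in [5] is false. For $A=I_2$, $\|b\|=1$, $x^0=0$, $z^0=b$ and $k=2$, it equals $7/16$, whereas the mean-square error is $1/2$.

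A change of weights removes the obstruction in Remark 2.6.

**Corollary 2.8.**

(a) *Let $\tau=\sigma_r\|A\|_F/\sqrt r$, $\ \tilde d_i=\frac12(\|\tilde a_i\|^2+\tau\tilde\ell_i)$, and $d_j=\frac12(\|a_j\|^2+\tau\ell_j)$. Then (2.8) holds with*
$$\lambda=1-\frac4{(\kappa+\sqrt r)^2},\qquad\theta=\frac{\sqrt r}{\kappa},\qquad\chi\le\frac\kappa{\sqrt r}.$$
*Here $\lambda<\rho$ whenever $\sigma_1\neq\sigma_r$.*

(b) *Let $N=\max\{m,n\}$ and $0<\varepsilon\le1$, and suppose that $\kappa^2\ge N/\varepsilon$. Let $\tilde d_i=\frac12(\|\tilde a_i\|^2+\varepsilon\|A\|_F^2/m)$ and $d_j=\frac12(\|a_j\|^2+\varepsilon\|A\|_F^2/n)$. Then (2.8) holds with*
$$\lambda=1-\frac4{(1+\varepsilon)(\kappa^2+N/\varepsilon)},\qquad\theta=\frac{N}{\varepsilon\kappa^2},\qquad\chi\le\frac1\varepsilon .$$

*In both cases, $\chi=1$ if $\|A\|_F^2\ge2\sigma_1^2$.*

*Proof.* In (b), put $\tau=\varepsilon\|A\|_F^2/N$. In both cases $\tau\ge\sigma_r^2$ and $2\tilde d_i\ge\|\tilde a_i\|^2+\tau\tilde\ell_i$. With $\nu=D/\tau\le1/\mu$,
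$$\mathbb E[GWG]=\frac\nu D\sum_i\frac{\tau\tilde\ell_i+\|\tilde a_i\|^2}{\tilde d_i}\,\tilde a_i\tilde a_i^T\preceq2\nu H .$$
The same holds for the columns, so $\nu$ is admissible. Thus
$$\gamma=\frac{2}{D(\sigma_r^{-2}+\tau^{-1})},\qquad \theta=\frac{\sigma_r^2}{\tau},\qquad \frac{h_1}{2-h_1}=\frac{\sigma_1^2}{2D-\sigma_1^2}.$$
Substitute $2D=(1+\sqrt r/\kappa)\|A\|_F^2$ in (a) and $2D=(1+\varepsilon)\|A\|_F^2$ in (b). Finally, $\kappa>\sqrt r$ if $\sigma_1\ne\sigma_r$. ∎

The weights in (a) may be expensive to compute. Those in (b) need only row and column norms.

We return to REK-S and identify the leading term of its error. By (2.4) and induction, the mean error is
$$\bar u^k:=\mathbb Eu^k=(I-H)^k(u^0+kHy^0). \tag{2.9}$$
Mean recursions of this kind also appear in [10]. For $x^0=0$ and $z^0=b$, (2.9) reads $\bar u^k=-(I-H)^k(I+kH)x_\star$.

Let $\mathcal E_k(A)$ be the supremum of $\mathbb E\|x^k-x_\star\|^2$ for REK-S over all $b$ and all allowed starts with $\|x^0-x_\star\|\le1$ and $\|z^0-b_\perp\|\le\sigma_r$.

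**Theorem 2.9.** *There is an absolute constant $C$ with the following property. Let $k\geq1$, $\ t=k/\kappa^2$, $\ \eta=(1+t)\sqrt{\nu(A)/k}$, and $\Gamma=\|u^0\|^2+\|s^0\|^2/\sigma_r^2$. If $\eta\le1$, then REK-S satisfies*
$$0\le\mathbb E\|x^k-x_\star\|^2-\|\bar u^k\|^2\le C\eta(1+t)^2\rho^{2k}\,\Gamma . \tag{2.10}$$
*If also $k\ge\kappa^2$, then*
$$(1+t)^2\rho^{2k}\le\mathcal E_k(A)\le(1+2C\eta)(1+t)^2\rho^{2k}. \tag{2.11}$$

*Proof.* Write $\lesssim$ for inequality up to an absolute constant. Here $\nu=\nu(A)$, $\mu=\kappa^{-2}$, and $\theta(1+t)\le\eta^2\le\eta$.

The middle expression in (2.10) equals $\mathbb E\|u^k-\bar u^k\|^2$. Split $u^k-\bar u^k=\xi^k+\hat v^k$, where $\hat v^k$ is the sequence of Lemma 2.4 driven by $y^k-\mathbb Ey^k$. Then $\xi^0=0$ and
$$\xi^l=(I-G_l)\xi^{l-1}+(H-G_l)\delta^l, \tag{2.12}$$
where
$$\delta^l=\bar u^{l-1}-\mathbb Ey^l=(I-H)^{l-1}(u^0-y^0+lHy^0).$$

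*Step 1: a single fluctuation.* For a fixed vector $\delta$, let $N_p(\delta)=\mathbb E\|w^p\|^2$ in Theorem 2.3 with $w^0=(H-G)\delta$. A variance is at most the corresponding second moment, so $F_0\le\|\delta\|_H^2$ and $U_0\le\gamma\nu\|\delta\|_H^2$. Put $c_p=4\theta+\sqrt{\nu/(p+1)}$, which is at least $\min\{1,\,2\gamma\nu+\nu/(p+1)\}$. Theorem 2.3 gives
$$N_p(\delta)\le\mathrm e\lambda^pc_p\|\delta\|_H^2,\qquad\sum_{p=0}^k\lambda^{-p}N_p(\delta)\le\nu(1+2t)\|\delta\|_H^2 . \tag{2.13}$$

Unrolling (2.12) writes $\xi^k$ as a sum of the terms $(I-G_k)\cdots(I-G_{l+1})(H-G_l)\delta^l$. Terms with indices $l<l'$ are orthogonal in mean square, as one sees by averaging over $G_l$ first. Hence
$$\mathbb E\|\xi^k\|^2=\sum_{l=1}^kN_{k-l}(\delta^l). \tag{2.14}$$

*Step 2: a scalar estimate.* Let $h=\mu+x\in[\mu,1]$. We have $(1-h)^2\le\lambda\mathrm e^{-2x}$, $\ \lambda\ge\frac12$, and $(1+lx)^2\le2\mathrm e^{lx}$. Therefore
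$$\lambda^{-l}h(1-h)^{2l-2}(1+lx)^2\lesssim\psi_l(h):=\mu+x\mathrm e^{-lx}. \tag{2.15}$$
The sequence $\psi_l(h)$ is nonincreasing in $l$, and $\sum_{l=1}^k\psi_l(h)\le1+t$.

*Step 3: row fluctuations.* Expand $\delta^l$ in eigenvectors of $H$. Use $1+lh\le(1+t)(1+lx)$ for $l\le k$, and $\|u^0\|^2+\|y^0\|^2\le\Gamma$. Then (2.13)–(2.15) give
$$\mathbb E\|\xi^k\|^2\lesssim(1+t)^2\lambda^k\Gamma\,\max_h\sum_{l=1}^kc_{k-l}\psi_l(h).$$
Since $c_{k-l}$ increases with $l$, Chebyshev's sum inequality bounds the last sum by
$$\frac{1+t}k\sum_{p=0}^{k-1}c_p\le(1+t)\big(4\theta+2\sqrt{\nu/k}\big)\le6\eta .$$

*Step 4: column fluctuations.* The sequence $s^l-\mathbb Es^l$ satisfies the primed form of (2.12), with $(I-H')^{l-1}s^0$ in place of $\delta^l$. By (2.14), the second bound in (2.13), and (2.15),
$$\sum_{l=1}^k\lambda^{-l}\mathbb E\|s^l-\mathbb Es^l\|^2\le\nu(1+2t)\sum_{l=1}^k\lambda^{-l}\|(I-H')^{l-1}s^0\|_{H'}^2\lesssim\nu(1+t)^2\|s^0\|^2 .$$
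Divide by $D$ and apply Lemma 2.4 to get
$$\mathbb E\|\hat v^k\|^2\lesssim\theta(1+t)^3\lambda^k\Gamma\le\eta(1+t)^2\lambda^k\Gamma.$$
By Lemma 2.1 and $\rho\ge\frac12$, we have $\lambda\le\rho^2(1+8\mu\theta)$. As $\theta t\le1$, this gives $\lambda^k\lesssim\rho^{2k}$. Together with Step 3, this proves (2.10).

*Step 5: the worst case.* If $k\ge\kappa^2$, then $\sqrt h(1-h)^k$ decreases on $[\mu,1]$. For the starts allowed in $\mathcal E_k(A)$ we have $\|y^0\|_H^2\le\mu$, so (2.9) gives $\|\bar u^k\|\le(1+t)\rho^k$. Equality holds when $x_\star$ is a unit right singular vector for $\sigma_r$, $x^0=0$, and $z^0=b$. Since $\Gamma\le2$, (2.11) follows. ∎

## 3. Weighted randomized Gauss-Seidel and its extension

Ma, Needell, and Ramdas [15] added a row iteration to the RGS algorithm of Leventhal and Lewis [13] in order to reach the solution of least norm. Algorithm 3 is a weighted form, and with standard weights it is Du's REGS-E. Its output is $z^k$, and $\mathbf e_j$ is the $j$th coordinate vector.

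> **Algorithm 3.** REGS-W
>
> Choose $x^0\in\mathbb R^n$ and $z^0\in\operatorname{range}(A^T)$. For $k=1,2,\dots$:
> 1. Draw $j$ with probability $d_j/D$.
> 2. Set $x^k=x^{k-1}-d_j^{-1}a_j^T(Ax^{k-1}-b)\,\mathbf e_j$.
> 3. Draw $i$ with probability $\tilde d_i/D$.
> 4. Set $z^k=z^{k-1}-\tilde d_i^{-1}\tilde a_i^T(z^{k-1}-x^k)\,\tilde a_i$.

The proof below uses the known fact that the column sequence of REK is an RGS residual [8].

**Theorem 3.1.** *Let $b\in\mathbb R^m$ be arbitrary and let $\nu$ be admissible. In exact arithmetic, the iterates of REGS-W satisfy*
$$\mathbb E\|z^k-x_\star\|^2\le3\mathrm e\,\lambda^k\Big(\|z^0-x_\star\|^2+\chi\pi_k\frac{\|Ax^0-AA^\dagger b\|^2}{\sigma_r^2}\Big).$$
*For REGS-E, this holds with $\chi=1$ and $\lambda=1-2/(\kappa^2+\nu(A))$.*

*Proof.* Put $\hat x^k=z^k$ and $\hat z^k=b-Ax^k$. Step 2 gives
$$\hat z^k=\hat z^{k-1}-d_j^{-1}(a_j^T\hat z^{k-1})a_j.$$
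In step 4,
$$\tilde a_i^T(z^{k-1}-x^k)=\tilde a_i^T\hat x^{k-1}-b_i+\hat z_i^k.$$
Thus $(\hat x^k,\hat z^k)$ is a run of REK-W from an allowed start, and $\hat z^0-b_\perp=AA^\dagger b-Ax^0$. Apply Theorem 2.5. ∎

**Remark 3.2.** Every run of REK-W arises in this way. Hence Corollary 2.8, Theorem 2.9, and the lower bounds below also hold for the Gauss-Seidel versions.

## 4. Lower bounds and an example

Given an integer $r\ge2$ and a number $\kappa>0$ with $\kappa^2\ge r+1$, let
$$A_{r,\kappa}=\Pi+\sqrt{\kappa^2-r+1}\;\Pi^\perp,\qquad\Pi^\perp=\tfrac1r\mathbf 1\mathbf 1^T,\quad\Pi=I_r-\Pi^\perp .$$
This symmetric matrix has $\sigma_r=1$ and Frobenius norm $\kappa$. Its rows have equal norms and all its leverage scores are $1$, so $\nu(A_{r,\kappa})=r$.

In this section, $\mu=\kappa^{-2}$, $\ \theta=r\mu$, $\ \vartheta=(r-1)\mu$, and $h=1-\vartheta$. Then $\mu\le\frac13$ and $h\ge2\mu$. Every normalized row or column $a$ satisfies
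$$a^T\Pi a=\vartheta,\qquad a^T\Pi^\perp a=h. \tag{4.1}$$

The first result shows that both the convergence factor and the term $\pi_k$ in (1.3) are sharp, even for the usual starting vectors.

**Theorem 4.1.** *Let $A=A_{r,\kappa}$ and $b=Ax_\star$, where $x_\star$ is a unit vector orthogonal to $\mathbf 1$. Then REK-S with $x^0=0$ and $z^0=b$ satisfies, for every $k\ge0$,*
$$\mathbb E\|x^k-x_\star\|^2\ge\frac{\pi_k}{576}\Big(1-\frac2{\kappa^2+r-1}\Big)^k .$$

*Proof.* Here $H=\mu\Pi+h\Pi^\perp$, and $G_k'$ has the same law as $G_k$. By (4.1), $\mathbb E[G\Pi G]=\vartheta H$ and $\mathbb E[G\Pi^\perp G]=hH$. Put
$$\beta=\frac\vartheta{1+\vartheta}\le\frac12,\qquad Y=\Pi+\beta\Pi^\perp,\qquad\lambda_-=1-2\mu(1-\beta)=1-\frac2{\kappa^2+r-1}.$$
Then $\lambda_-\ge\max\{\frac12,\vartheta\}$ and $\mathbb E[GYG]=2\beta H$. Consequently,
$$\begin{aligned}\mathbb E[(I-G)Y(I-G)]&=\lambda_-\Pi+\beta\Pi^\perp\succeq\lambda_-Y,\\ \mathbb E[(I-G)YG]&=\mu(1-2\beta)\Pi-\beta h\Pi^\perp .\end{aligned} \tag{4.2}$$

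*The column sequence.* Let $P_l=\mathbb E\|\Pi s^l\|^2$ and $Q_l=\mathbb E\|\Pi^\perp s^l\|^2$, so that $P_0=1$ and $Q_0=0$. The formulas above give
$$P_{l+1}-Q_{l+1}=(1-\mu-2\mu h)P_l-\vartheta(1-2h)Q_l .$$
Since $1-\mu-2\mu h\ge1-3\mu\ge\max\{0,1-2h\}$, induction shows that $P_l\ge Q_l$. By (4.2), $P_l+\beta Q_l\ge\lambda_-^l$. Hence $P_l\ge\frac23\lambda_-^l$.

*The row sequence.* By (2.4) and (4.2),
$$\mathbb E\|u^j\|_Y^2\ge\lambda_-\mathbb E\|u^{j-1}\|_Y^2+2\mu(1-2\beta)X_j-2\beta hX_j^\perp+2\beta\mu(P_j+Q_j), \tag{4.3}$$
where $X_j=\mathbb E[(u^{j-1})^T\Pi y^j]$ and $X_j^\perp=\mathbb E[(u^{j-1})^T\Pi^\perp y^j]$.

Split $u^j=w^j+v^j$ as in Theorem 2.5. The vector $w^{j-1}$ is independent of $y^j$, and $u^0=y^0=-x_\star$. Together with (2.6), this gives
$$X_j=\rho^{2j-1}+\mu\sum_{l=1}^{j-1}\rho^{2(j-l)-1}P_l,\qquad X_j^\perp=\mu\sum_{l=1}^{j-1}\vartheta^{2(j-l)-1}Q_l .$$

Divide (4.3) by $\lambda_-^j$ and sum over $1\le j\le k$. Each $Q_l$ has a nonnegative total coefficient, because
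$$h\sum_{p\ge1}\vartheta^{2p-1}\lambda_-^{-p}=\frac{h\vartheta}{\lambda_--\vartheta^2}\le1.$$
Drop these terms and use $Y\preceq I$. With $t=k\mu$, we obtain
$$\lambda_-^{-k}\,\mathbb E\|u^k\|^2\ge1+\frac43\beta t+\frac43(1-2\beta)\mu^2\sum_{j=1}^k\sum_{p=1}^j\Big(\frac{\rho^2}{\lambda_-}\Big)^p. \tag{4.4}$$

*The case $\theta>\frac12$.* Here $\vartheta\ge\frac14$, $\ \beta\ge\frac15$, and $\pi_k\le2(1+t)$. The first two terms on the right of (4.4) prove the claim.

*The case $\theta\le\frac12$.* Here $1-2\beta\ge\frac13$ and $8\mu\theta\le1$. Also $\rho^2/\lambda_-\ge1-4\mu\theta$, so every summand with $p\le1/(8\mu\theta)$ is at least $\frac12$. With $T=\min\{t,1/\theta\}$, the inner sum is therefore at least
$$\frac12\min\Big\{j,\frac1{16\mu\theta}\Big\}\ge\frac{jT}{32k\mu}.$$
Hence the right side of (4.4) is at least $1+tT/144$. Since $\pi_k\le4\max\{1,tT\}$, the claim follows. ∎

For these matrices, $0\le\lambda-\lambda_-\le2/\kappa^4$. Thus (1.3) is attained up to an absolute constant for all $k\le\kappa^4$.

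The next result shows that, in terms of $\kappa$ and $r$, other probabilities and step sizes cannot substantially improve Corollary 2.8(a).

**Theorem 4.2.** *Let $A=A_{r,\kappa}$. Modify REK-S by using arbitrary fixed sampling probabilities and multiplying each row or column step by an arbitrary fixed real number that depends on its index. For every even $k$, there is an allowed start with $z^0=b_\perp$ and $\|x^0-x_\star\|=1$ such that*
$$\mathbb E\|x^k-x_\star\|^2\ge\frac12\Big(1-\frac4{(\kappa+\sqrt{r-1})^2}\Big)^k .$$

*Proof.* With $z^0=b_\perp$, we have $u^k=(I-G_k)u^{k-1}$. Now $G_k=\omega aa^T$ for a random normalized row $a$ and its multiplier $\omega$. The map $\mathcal R(X)=\mathbb E[(I-G)X(I-G)]$ preserves $\preceq$ and is self-adjoint for the trace inner product. The maximum of $\mathbb E\|u^k\|^2$ over unit vectors $u^0$ is $\|\mathcal R^k(I)\|$.

Let $\zeta=\sqrt\vartheta/(1+\sqrt\vartheta)$ and $Z=\Pi+\zeta\Pi^\perp$. By (4.1), $a^TZa=\sqrt\vartheta$ and $a^TZ^2a=2\zeta\sqrt\vartheta$. Therefore
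$$\langle Z,Z-\mathcal R(Z)\rangle=\mathbb E\big[4\zeta\omega\sqrt\vartheta-\omega^2\vartheta\big]\le4\zeta^2=(r-1)g\le g\langle Z,Z\rangle,$$
where $g=4/(\kappa+\sqrt{r-1})^2<1$.

For even $k$, apply Jensen's inequality in an eigenbasis of $\mathcal R$, and then use $0\preceq Z\preceq I$. This gives
$$(r-1)(1-g)^k\le\langle Z,\mathcal R^k(Z)\rangle\le r\,\|\mathcal R^k(I)\| .$$
Since $(r-1)/r\ge\frac12$, the claim follows. ∎

**Example 4.3.** Let $A$ be the oriented edge-vertex incidence matrix of the $L\times L$ grid, with $L\ge2$. It is rank-deficient, and (1.1) is inconsistent for generic $b$. Every row and column has squared norm at least $2$, and $\sigma_r^2=2-2\cos(\pi/L)<10/L^2$. Lemma 1.1 gives $\nu(A)/\kappa^2<5/L^2$.

For $L=100$, the gap $1-\lambda$ in (1.3) exceeds $1.999(1-\rho)$. By (2.9), no bound valid for all starts can have a gap above $2(1-\rho)$.

## 5. Conclusion

REK-S and REGS-E converge in mean square with factor at most $1-2/(\kappa^2+\nu(A))$ on every linear system, and coupling their two iterations costs the polynomial term $\pi_k$. Reweighting gives the factor $1-4/(\kappa+\sqrt r)^2$. An explicit family of matrices matches $\pi_k$ up to a constant, and matches the two factors up to replacing $\nu$ by $\nu-1$ and $r$ by $r-1$. We have not optimized the absolute constants.

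## References

[1] A. Agaskar, C. Wang, and Y. M. Lu, *Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities*, IEEE GlobalSIP, 2014.

[2] Z.-Z. Bai, L. Wang, and W.-T. Wu, *On convergence rate of the randomized Gauss-Seidel method*, Linear Algebra Appl., 611 (2021).

[3] Z.-Z. Bai and W.-T. Wu, *On convergence rate of the randomized Kaczmarz method*, Linear Algebra Appl., 553 (2018).

[4] A. Défossez and F. Bach, *Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions*, AISTATS, 2015.

[5] K. Du, *Refined upper bounds for the convergence of the randomized extended Kaczmarz and Gauss-Seidel algorithms*, arXiv:1801.03250, January 2018.

[6] K. Du, *Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss-Seidel algorithms*, Numer. Linear Algebra Appl., 26 (2019), e2233.

[7] K. Du, W. Si, and X. Sun, *Randomized extended block Kaczmarz for solving least squares*, arXiv:2001.04179.

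[8] B. Dumitrescu, *On the relation between the randomized extended Kaczmarz algorithm and coordinate descent*, BIT, 55 (2015).

[9] A. Entezari and A. Banerjee, preprint on asymptotic rates and relaxation in randomized iterative methods, 2025 (cited from memory; not used in the proofs).

[10] Y. Gan and G. Wu, *On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems*, arXiv:2608.22259.

[11] R. M. Gower, F. Hanzely, P. Richtárik, and S. Stich, *Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization*, arXiv:1802.04079.

[12] R. M. Gower and P. Richtárik, *Randomized iterative methods for linear systems*, SIAM J. Matrix Anal. Appl., 36 (2015).

[13] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: convergence rates and conditioning*, Math. Oper. Res., 35 (2010).

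[14] J. Liu and S. J. Wright, *An accelerated randomized Kaczmarz algorithm*, Math. Comp., 85 (2016).

[15] A. Ma, D. Needell, and A. Ramdas, *Convergence properties of the randomized extended Gauss-Seidel and Kaczmarz methods*, SIAM J. Matrix Anal. Appl., 36 (2015).

[16] D. Needell, N. Srebro, and R. Ward, *Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm*, Math. Program., 155 (2016).

[17] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009).

[18] A. Zouzias and N. M. Freris, *Randomized extended Kaczmarz for solving least squares*, SIAM J. Matrix Anal. Appl., 34 (2013).
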